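# How Much Can a Learning Machine Forget? Memory Bounds for Error-Tolerant Inference of Recursive Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds, Kinber and Smith showed that linear long-term memory always suffices for learning in the limit and is sometimes necessary. Their basic lower bound uses functions that differ in only finitely many places. We determine the memory needed when such differences do not matter. Call a class of {0,1}-valued recursive functions *tolerant* if it can be identified in the limit even when finitely many input values are wrong. After $n$ values in the natural order, the worst-case memory requirement over tolerant classes is $n$ bits for deterministic machines and $2\log n$ bits for success probability 1. It is $\log n$ bits for each fixed probability strictly between 0 and 1, where failing runs may stall. Each bound is exact up to an arbitrarily slowly growing recursive additive term. The same bounds govern Harrington's $BC^*$ identification of all {0,1}-valued recursive functions. For probability 1 we also treat the worst order of presentation, fixed in advance. The requirement after $n$ input bits is $\Theta(\log n)$ if no example is repeated, but $\Omega(n/\log n)$ if an example may appear twice.

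**Key Words and Phrases:** inductive inference, memory limited learning, probabilistic learning, fingerprints, recursion theorem

## 1. Introduction

A learner can discard data in two ways. It can lose a few early observations, or it can lose information at every stage of its life. Freivalds, Kinber and Smith [1995], cited below as FKS, began the study of these losses with memory counted in bits. Their Theorem 4.5 shows that $n+O(1)$ bits suffice for any learnable class after $n$ bits of input. Their Theorem 5.1 shows that the functions of finite support need linear memory. For that class, however, even one lost value is fatal.

Many learning problems survive the loss of any finite amount of data. We ask how far the linear upper bound can be improved for them. We consider two kinds of *tolerant task*, both for {0,1}-valued recursive functions. The first is identification in the limit of a class that can be identified from finitely corrupted data. The second is identification of all such functions in Harrington's sense.

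The table gives the answer. Here $r$ is any unbounded, nondecreasing recursive function. Each upper bound holds for every tolerant task. Each lower bound holds for Harrington's task and for exact identification of a suitable tolerant class, which in the first row depends on $r$.

| Presentation | Machine | Sufficient | Necessary |
|---|---|---|---|
| natural order | deterministic | $n+O(1)$ (FKS) | $n-r(n)$ |
| natural order | probability 1 | $2\log n+r(n)$ | $2\log n-O(1)$ |
| natural order | probability $p$, $0<p<1$; failing runs may stall | $\log n+r(n)$ | $\log n-O(1)$ |
| any fixed order, each example once | probability 1 | $O(\log n)$ | $\Omega(\log n)$ |
| any fixed order, each example once or twice | probability 1 | $O(n)$ (store everything) | $\Omega(n/\log n)$ |

FKS separated probability 1 from determinism with a class that needs logarithmic memory deterministically. The first two rows give a separation in which the deterministic requirement is essentially the largest possible. The last two rows take up their question about worst-case order.

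The constant 2 has a simple explanation. A machine that succeeds with probability 1 must know exactly how many values it has read. For each such number $t$, it must also have $\Omega(t)$ possible memory contents. These two costs multiply.

## 2. The Gold Model

Let $\mathcal R$ be the class of {0,1}-valued recursive functions, viewed as infinite binary sequences. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable programming system and $\langle\cdot,\cdot\rangle$ a recursive pairing bijection. Logarithms have base 2, and $\ell(x)\ge1$ is the length of the binary numeral for $x$.

Write $\psi=^0f$ for equality, and $\psi=^*f$ if $\psi(x)$ is defined and equal to $f(x)$ for all but finitely many $x$. In the latter case, a program for $\psi$ is *almost correct* for $f$. Two members of $\mathcal R$ are *finite variants* if they are related by $=^*$, and *far apart* otherwise.

An inductive inference machine (IIM) reads $f(0),f(1),\ldots$ and may issue a program after each value [Gold 1967]. Its *current conjecture* is the latest program issued. A run may *stall*, that is, never read another input. It then keeps its current conjecture.

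For $a\in\{0,*\}$, a run succeeds in the sense of $EX^a$ if its current conjecture stabilizes on some $i$ with $\varphi_i=^af$. Thus $EX^0$ is the usual $EX$. A run succeeds in the sense of $BC^*$ if its current conjecture is almost correct from some point on. Harrington proved that one IIM $BC^*$-identifies all recursive functions [Case and Smith 1983].

A class $U\subseteq\mathcal R$ is *$a$-tolerant* if some deterministic IIM, on every finite variant of every $f\in U$, converges to a program $i$ with $\varphi_i=^af$. No memory bound is imposed on this IIM. For example, every $EX^*$-identifiable subclass of $\mathcal R$ that is closed under finite variants is $*$-tolerant. The binary functions $\varphi_e=\alpha(01^e)^\infty$, considered by FKS, form a 0-tolerant class.

A *tolerant task* is either $EX^a$ identification of an $a$-tolerant class or $BC^*$ identification of $\mathcal R$.

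## 3. Limited Memory Learning

The closest earlier work is FKS. In their model, Ambainis [1995] showed that sublinear long-term memory can force short-term memory beyond every recursive bound. Kinber and Stephan [1995] studied limited long-term memory for languages. Learning from inaccurate data was investigated by Fulk and Jain [1989], and tolerance is a condition of that kind. Without memory limits, every success probability above $1/2$ gives the same $EX$ power as determinism [Pitt 1989].

Recent work also relates small memory to finite differences. Kleinberg et al. [2026] identify finite collections of languages up to finite differences while remembering only the last guess. They also show that unlimited repetition can defeat memoryless generators. Flammarion et al. [2026] prove space bounds for languages with automata of bounded size. Our classes need not be finite or effectively enumerable, and their programs may be arbitrarily slow.

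We borrow several techniques: random fingerprints [Karp and Rabin 1987; Naor and Naor 1993], reduction of randomness by sampling [Newman 1991], subsampling at several rates [Flajolet and Martin 1985], rounding of state distributions [Rabin 1963], and the information method of Bar-Yossef et al. [2004]. Combining memory collisions with a recursion theorem follows FKS.

We use the FKS model. The *long-term memory* is a binary word that includes the control state. From this word and the next datum, the machine computes a new word and possibly a conjecture. It has unlimited short-term memory, erased after each step. It cannot read back its conjectures. Until Section 7, a datum is the single bit $f(x)$, without the argument $x$.

A probabilistic machine also has a fair coin. It identifies $U$ *with probability $p$* if its run on each $f\in U$ succeeds with probability at least $p$. It *uses memory $g$*, where $g$ is nondecreasing, if after $n$ input bits from any $f\in U$ its long-term memory has length at most $g(n)$, whatever the coin tosses.

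A *slow* function is an unbounded, nondecreasing recursive function. Our upper bounds hold for all $n$ beyond a threshold independent of $f$.

*Distance* between distributions means total variation distance. We use two standard inequalities [Cover and Thomas 2006; Hoeffding 1963].

- The mean of $N$ independent {0,1}-valued variables exceeds its expectation by more than $\delta$ with probability at most $\exp(-2N\delta^2)$ (Hoeffding).
- If $B$ is a fair bit and the two conditional distributions of $Y$ have distance $\Delta$, then the mutual information $I(B;Y)$ is at least $\Delta^2/2$ (Pinsker).

## 4. Preliminary Results

We first isolate the information that a tolerant task needs. A set $E\subseteq\mathbb N\times\{0,1\}$ is *rich for $f$* if:

1. only finitely many $(x,b)\in E$ are false, that is, have $b\ne f(x)$; and
2. for each recursive $h$, there are infinitely many $y$ such that $(x,f(x))\in E$ whenever $y\le x\le y+h(y)$.

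We will twice use the following selection rule. Suppose each candidate $s=0,1,\ldots$ has an integer score that is at least $s$ and never decreases. Select the least candidate of minimal score. If some score stays bounded, only finitely many candidates are ever selected, and the selection stabilizes on a candidate with bounded score.

**LEMMA 4.1.** *Let $U$ be $a$-tolerant. There is a recursive function $L$ with the following property. If $E_0\subseteq E_1\subseteq\cdots$ are finite sets whose union is rich for $f\in U$, then $L(E_n)$ converges to some $i$ with $\varphi_i=^af$.*

PROOF. The argument is a variant of the locking technique of Blum and Blum [1975]. Let $M$ witness tolerance. By delaying its computations, we may regard $M$ as a total recursive map from words to programs.

Let $F$ be a finite set of pairs and $\sigma$ a word. A position $y\ge|\sigma|$ *objects to $\sigma$ in $F$* if there is a nonempty word $\tau$ such that:

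- $(y+x,\tau(x))\in F$ for all $x<|\tau|$; and
- for *every* word $\rho$ of length $y-|\sigma|$, $M$ changes its conjecture somewhere between $\sigma$ and $\sigma\rho\tau$.

The objecting positions form a finite set computable from $F$ and $\sigma$. List all words as $\sigma_0,\sigma_1,\ldots$. Give $s$ the score $s$ plus the number of positions objecting to $\sigma_s$. Put $L(F)=M(\sigma_s)$ for the selected $s$. Scores do not decrease along the sequence $E_n$.

Let $\sigma$ be a prefix of $f$ at which $M$ has converged. No position $y$ beyond all false pairs objects to $\sigma$, as is seen by taking for $\rho$ the true values of $f$. Hence some score is bounded.

Now suppose that $M(\sigma)$ does not compute a function $=^af$. For every $y\ge|\sigma|$ and every $\rho$ of length $y-|\sigma|$, the sequence $\sigma\rho f(y)f(y+1)\cdots$ is a finite variant of $f$. On it, $M$ must abandon $M(\sigma)$. There are finitely many $\rho$, and $f$ is recursive, so we can compute $h(y)$ such that all these changes occur by position $y+h(y)$. By richness, infinitely many positions eventually object to $\sigma$. The selection therefore stabilizes on a correct conjecture. □

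**LEMMA 4.2.** *There is a recursive function $H$ with the following property. If $E_0\subseteq E_1\subseteq\cdots$ are finite sets whose union $E$ is rich for $f\in\mathcal R$, then $H(n,E_n)$ is almost correct for $f$ for all large $n$.*

PROOF. We adapt Harrington's construction. On input $x$, program $H(n,F)$ finds the least $\langle i,m\rangle\le n$ such that:

- $\varphi_i$ halts within $x$ steps on each $y\le n$ and on each argument occurring in $F$; and
- $\varphi_i(y)=b$ for all $(y,b)\in F$ with $y\ge m$.

It then computes $\varphi_i(x)$. If there is no such pair, it returns 0.

Let $\langle i,m\rangle$ be least such that $\varphi_i$ is total and agrees with $E$ from position $m$ on. Such a pair exists by condition 1. For large $n$, every smaller pair fails the test regardless of $x$, while this pair passes for all large $x$. Thus $H(n,E_n)$ computes a function $=^*\varphi_i$.

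If $\varphi_i$ differed from $f$ infinitely often, the distance from $y$ to the next difference would be recursive. Condition 2 would then put infinitely many pairs contradicting $\varphi_i$ into $E$. Hence $\varphi_i=^*f$. □

A *recorder* is a machine whose memory effectively determines the number of data read and a finite set of pairs, where the set only grows. Its run on $f$ is *good* if it never stalls and the union of these sets is rich for $f$. Both $L$ and $H$ can be evaluated in short-term memory. This gives the following.

**COROLLARY 4.3.** *Suppose a recorder has a good run with probability at least $p$ on every $f\in\mathcal R$. Then every tolerant task can be solved with probability $p$ in the memory of that recorder, plus a constant.*

We next define the classes used for the lower bounds. Call a recursive set $Z=\{z_0<z_1<\cdots\}$ *sparse* if $z_{j+1}-z_j\to\infty$. A function $f$ *announces $e$* if, for all large $j$,

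$$f(z_j)=1\iff j=\langle e,i\rangle\text{ for some }i. \tag{1}$$

The *rows* of $e$ are the functions $x\mapsto\varphi_e(\langle b,x\rangle)$, for $b\in\mathbb N$. Let $U_Z$ consist of those $f\in\mathcal R$ that announce some $e$ such that $\varphi_e$ is total, $f$ is a row of $e$, and every row that is $=^*f$ equals $f$.

**PROPOSITION 4.4.** *$U_Z$ is 0-tolerant.*

PROOF. A finite variant of $f$ announces the same $e$. This number is found in the limit from the latest position in $Z$ carrying a 1. After $n$ inputs, give row $b$ the score $b$ plus the number of $x<n$ at which that row halts within $n$ steps and contradicts the input. The rows with bounded score are exactly those equal to $f$. Conjecture a fixed program for the selected row. □

**LEMMA 4.5.** *Let $u_1,\ldots,u_m$ be words of distinct lengths. There are infinitely many pairwise far apart functions $w$ such that $u_1w,\ldots,u_mw$ belong to $U_Z$ and are pairwise far apart.*

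PROOF. Put $w_e(x)=1$ exactly when $x+|u_b|=z_{\langle e,i\rangle}$ for some $b$ and $i$. By sparseness, for large $j$ the equation $z_j-|u_b|=z_{j'}-|u_{b'}|$ forces $j=j'$. Hence each $u_bw_e$ announces $e$.

The sequence $w_e$ has infinitely many 1's and arbitrarily long blocks of 0's. It is not eventually periodic, so the functions $u_bw_e$ are pairwise far apart. The recursion theorem [Rogers 1967] gives infinitely many $e$ whose rows are exactly these functions. For distinct $e$ the announcements differ, so the corresponding $w_e$ are far apart. □

In particular, every word extends to a member of $U_Z$. A memory bound on $U_Z$ therefore holds on all words.

All our lower bounds concern $BC^*$ identification of $U_Z$. They apply both to $EX$ identification of $U_Z$ and to $BC^*$ identification of $\mathcal R$.

## 5. Bounds on Long-Term Memory

One memory collision no longer refutes a learner, since it produces only finite variants. We need infinitely many collisions between two recursive functions. We must also control the current conjecture, which is not part of the memory.

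So that the argument can be reused, we speak of a *script* for a word, meaning a way of feeding it to the machine. For now, a script presents the values in order. In Theorem 7.3 it will be a finitely supported rational distribution on lists of examples. Scripts for consecutive stretches of a function are concatenated, with independent random choices.

A script starting at position 0 is *$e$-admissible* if its word satisfies (1) at every position of $Z$ that it covers. The *trace* of a script $Q$ after a script $P$ is the random triple consisting of the memory after $P$, the memory after $PQ$, and a bit telling whether a conjecture was issued during $Q$.

A machine is *forgetful* if the following holds for every $e$, every $e$-admissible $P$, and every $\eta>0$. There are scripts $Q,Q'$ for distinct words of equal length such that $PQ,PQ'$ are $e$-admissible and the two traces have distance less than $\eta$.

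**LEMMA 5.1.** *Suppose $M$ $BC^*$-identifies $U_Z$ with probability 1. Then $M$ almost surely finishes reading each script, and $M$ is not forgetful.*

PROOF. Suppose $M$ stalls with positive probability on a script for $u$. Then, with positive probability, it is left forever with one particular conjecture or with none. Lemma 4.5 gives an extension of $u$ in $U_Z$ for which this outcome fails. This proves the first assertion.

A *configuration* is a memory content together with the current conjecture. Let $d(P,P')$ be the distance between the configurations after $P$ and after $P'$. Since $M$ finishes almost surely, $d$ can be computed to any precision by enumerating coin sequences.

Suppose that $M$ is forgetful, and fix $e$. All extensions considered below are $e$-admissible.

*Claim.* For every $P$ and $\eta>0$, there are scripts $R,R'$ for distinct words of equal length with $d(PR,PR')<3\eta$.

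Let $s(A,V)$ be the probability that no conjecture is issued during $V$, when $V$ follows $A$. Put $\alpha(A)=\inf_V s(A,V)$. Let $\beta$ be the supremum of $\alpha(A)$ over extensions $A$ of $P$.

Choose such an $A$ with $\alpha(A)>\beta-\eta$. Choose $Q,Q'$ after $A$ by forgetfulness. Since $\alpha(AQ)\le\beta$, there is a $V$ with $s(AQ,V)<\beta+\eta$. On $AQV$, the probability of issuing a conjecture during $Q$ but none during $V$ is

$$s(AQ,V)-s(A,QV)<2\eta .$$

Couple the runs on $AQV$ and $AQ'V$ so that their traces agree with probability greater than $1-\eta$. Given the trace, the parts of a run on $A$ and on $V$ are independent, and their distributions depend only on the two memory contents. So when the traces agree, we can make both of these parts agree. The final configurations then coincide unless a conjecture was issued in the middle part and none during $V$. This proves the claim.

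We now build two scripts $P_0,P_1$ for words of equal length, starting from empty scripts and maintaining $d(P_0,P_1)<1/2$. At each stage, search for scripts $R,R'$ for distinct words of equal length with $d(P_0R,P_1R')<1/2$, and append them. The search terminates by the claim, because

$$d(P_0R,P_1R')\le d(P_0R,P_0R')+d(P_0R',P_1R')\le d(P_0R,P_0R')+d(P_0,P_1).$$

Uniformly in $e$, we obtain far apart recursive functions $f_0,f_1$ that announce $e$. By the recursion theorem, some $e$ has exactly these functions as its rows. For that $e$, both lie in $U_Z$.

As the stages proceed, the probability that the conjecture after $P_b$ is almost correct for $f_b$ tends to 1, for $b=0,1$. No program is almost correct for both functions. Hence $d(P_0,P_1)\to1$, a contradiction. □

Deterministic machines gain almost nothing from tolerance.

**THEOREM 5.2.** *For every slow $r$ there is a sparse $Z$ with the following property. If a deterministic machine $BC^*$-identifies $U_Z$ using memory $g$, then $g(n)>n-r(n)$ for all large $n$.*

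PROOF. Choose a sparse $Z$ with $r(z_j)\ge2(j+1)$. Then $Z$ has at most $r(n)/2$ elements below $n$.

Suppose $g(n)\le n-r(n)$ infinitely often. An $e$-admissible word of length $m$ has at least $2^{n-m-r(n)/2}$ admissible extensions of length $n$. These yield fewer than $2^{g(n)+2}$ traces. For a suitable large $n$, two extensions have the same trace. The machine is forgetful, contrary to Lemma 5.1. □

## 6. Probabilistic Limited Memory Machines

Fix a slow $r$. Choose a recursive sequence $0=T_0<T_1<\cdots$ with $r(T_k)\ge k^3$. Call $[T_k,T_{k+1})$ the $k$th *era*. During era $k$, a supply of $O(k^2)$ bits eventually fits within $r(n)$.

Our first recorder keeps a short fingerprint of each era forever, so that arbitrarily slow programs can be checked afterwards. An era may be enormously long, and the machine cannot afford the seed for the whole era at its beginning. We therefore let the seed grow as the input arrives.

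For $x$ in era $k$ and an infinite binary sequence $\omega$, let $\omega_x$ be the prefix of $\omega$ of length $\ell(x)+2k$.

**LEMMA 6.1.** *One can compute from $k$ a table of vectors $c(x,s)\in\mathbb F_2^k$, for $x$ in era $k$ and $|s|=\ell(x)+2k$, such that every nonempty subset $D$ of the era satisfies*

$$\Pr_\omega\Big[\sum_{x\in D}c(x,\omega_x)=0\Big]\le2^{1-k}.$$

PROOF. Choose all entries independently and uniformly. Fix $D$, and let $y=\max D$. The sum depends on $\omega$ only through $\omega_y$, which has $N\ge(y+1)4^k$ possible values. Each value uses its own entry $c(y,\omega_y)$. The $N$ sums are therefore independent and uniform.

By Hoeffding's inequality, the fraction of zero sums exceeds $2^{1-k}$ with probability at most $\exp(-2(y+1))$. At most $2^y$ sets have maximum $y$, and

$$\sum_{y\ge0}2^y\exp(-2(y+1))<1 .$$

A suitable table exists, and exhaustive search finds one. □

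**THEOREM 6.2.** *For every slow $r$, every tolerant task can be solved with probability 1 using memory $2\log n+r(n)$, by a machine that never stalls.*

PROOF. The *fingerprint* of a function $\psi$ on an era is $\sum_x\psi(x)c(x,\omega_x)$, summed over that era. The recorder generates $\omega$ by coin tosses as needed. After $n$ inputs, with $n$ in era $k$, it holds:

- the counter $n$ and the seed $\omega_n$;
- the fingerprints of $f$ on all completed eras, and the partial sum for era $k$.

Write $k$ and the sums first, in a self-delimiting code. The remaining $2\ell(n)+2k$ bits then split uniquely into counter and seed. The total is $2\log n+O(k^2)$. The tables are recomputed in short-term memory.

For each completed era $j$ and each $i\le j$, put the graph of $\varphi_i$ on era $j$ into $E_n$ if two conditions hold: on each argument of that era $\varphi_i$ halts within $n$ steps with a value in {0,1}, and its fingerprint equals the stored one. These sets grow with $n$.

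A program for $f$ contributes the true values on all sufficiently late eras. By Lemma 6.1, the probability that era $j$ ever receives a false pair is at most $(j+1)2^{1-j}$. These probabilities have a finite sum. By the Borel–Cantelli lemma, there are almost surely only finitely many false pairs. Corollary 4.3 completes the proof. □

We now show that the counter and the seed cannot share their space. Let $S_t$ be the set of memory contents reached with positive probability on some word of length $t$.

**LEMMA 6.3.** *If $M$ $BC^*$-identifies $U_Z$ with probability 1, using some memory bound, then $|S_t|=\Omega(t)$. This also holds if each value is accompanied by its argument.*

PROOF. Suppose $\liminf|S_t|/t=0$. Fix an $e$-admissible word of length $m$ and a positive integer $K$. Since $Z$ has density zero, for large $t$ the word has at least $2^{t/2}$ admissible extensions of length $t$.

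Their traces are distributions on a set of size $N=2|S_m||S_t|$. Round each probability down to a multiple of $1/(KN)$. The number of possible rounded vectors is at most

$$\binom{KN+N}{N}\le2^{(K+1)N}.$$

For a suitable large $t$, this is less than $2^{t/2}$. Two extensions then have the same rounded vector, so their traces have distance less than $1/K$. Thus $M$ is forgetful, contrary to Lemma 5.1. □

**THEOREM 6.4.** *For every sparse $Z$, if $M$ $BC^*$-identifies $U_Z$ with probability 1 using memory $g$, then $g(n)\ge2\log n-O(1)$.*

PROOF. We show that the sets $S_t$ are disjoint. Suppose $q$ is reached with positive probability on words $u,u'$ of different lengths. Fix a configuration $(q,i)$ that has positive probability after $u$. Here $i$ may indicate that no conjecture has been issued.

By Lemma 4.5, choose $w$ such that $uw,u'w\in U_Z$ are far apart and $i$ is not almost correct for $uw$. Started with memory $q$ on $w$, the machine must almost surely issue a conjecture, and its current conjecture must be almost correct for $uw$ from some point on. On $u'w$, it therefore fails almost surely whenever it reaches $q$ after $u'$. This is a contradiction.

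Disjointness and Lemma 6.3 give

$$2^{g(n)+1}>\sum_{t\le n}|S_t|=\Omega(n^2).\qquad\square$$

Allowing any positive probability of failure halves the requirement. The next recorder occasionally runs an untrusted program before reading on. It arranges that each program has only one chance to make it stall.

**THEOREM 6.5.** *For every slow $r$ and every $p<1$, every tolerant task can be solved with probability $p$ using memory $\log n+r(n)$. Failing runs may stall.*

PROOF. Choose an integer $b\ge0$ with $2^{-b}\le1-p$. Interpret natural numbers as nonempty words by a recursive bijection.

For $j\le k$, call $(j,k)$ *due* if $\varphi_j(k')$ halts within $k$ steps for every due pair $(j,k')$ with $k'<k$. This inductive definition is decidable. For each $j$, at most one due pair has $\varphi_j(k)$ undefined. If $\varphi_j$ is total, infinitely many pairs $(j,k)$ are due.

At position $T_k$, the recorder *selects* each due pair $(j,k)$ independently with probability $2^{-b-j-1}$. It compares the word $\varphi_j(k)$ with the input starting at that position, recomputing the word in short-term memory at each step. If the whole word matches, the corresponding pairs $(x,f(x))$ enter the recorded set.

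The memory holds $n$ and a status for each pair considered so far: unselected, pending, matched or mismatched. In era $k$, this takes $\log n+O(k^2)$ bits. It determines the recorded set, which contains no false pairs.

Imagine all selections made in advance. The probability that an undefined computation is selected is at most $\sum_j2^{-b-j-1}=2^{-b}$. Almost surely, each total program $j$ has infinitely many selected pairs.

For a recursive $h$, apply this last fact to a program for

$$k\mapsto f(T_k)\cdots f(T_k+h(T_k)).$$

On a run that does not stall, all its selected words match. So the run is good with probability at least $p$, and Corollary 4.3 applies. □

**THEOREM 6.6.** *For every sparse $Z$, if $M$ $BC^*$-identifies $U_Z$ with probability $p>0$ using memory $g$, then $g(n)\ge\log n+\log p-2$.*

PROOF. Apply Lemma 4.5 to the words $0^t$, $1\le t\le n$. Call one of the resulting functions $w$ *bad for $t$* if the conjecture after $0^t$ is almost correct for $0^tw$ with probability at least $p/2$. Stalled runs are included in this probability.

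For fixed $t$, these events are disjoint for different $w$. At most $2/p$ functions are bad for each $t$, so we can choose a $w$ that is bad for none.

Let $\pi_t(q)$ be the probability that $M$, started with memory $q$ on $w$, issues a conjecture and has a current conjecture almost correct for $0^tw$ from some point on. The functions $0^tw$ are pairwise far apart, so $\sum_t\pi_t(q)\le1$.

Success on $0^tw$ and the choice of $w$ give

$$p/2\le\sum_{|q|\le g(n)}\Pr[M\text{ reaches }q\text{ on }0^t]\,\pi_t(q)\le\sum_{|q|\le g(n)}\pi_t(q).$$

Summing over $t$ yields $np/2\le2^{g(n)+1}$. □

## 7. The Worst Order of Presentation

In this section a datum is a pair $(x,f(x))$, and $n$ is the sum of $\ell(x)$ over the pairs read. Counting values and delimiters would change $n$ by at most a constant factor. The order is arbitrary, unknown to the machine, and fixed before the coins are tossed.

The previous fingerprints are now too expensive, since a huge argument may arrive first. We use fingerprints of several strengths. A strong fingerprint can be started late, because it will probably ignore everything that came earlier.

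Put $W_l=2^{2^l}$. For a *level* $l\ge4$, call $x$ *short* if $\ell(x)\le W_{l-1}$. A nonempty finite set $D$ *fits* level $l$ if

$$W_{l-1}<\max\big(|D|,\ \max_{x\in D}\ell(x)\big)\le W_l .$$

**LEMMA 7.1.** *For $l\ge4$, one can compute a list of $W_l^3$ maps $c:\mathbb N\to\mathbb F_2^l$, each vanishing when $\ell(x)>W_l$, such that a uniformly chosen member satisfies:*

1. *$\Pr[c(x)\ne0]\le2/W_{l-2}$ for each short $x$;*
2. *$\Pr[\sum_{x\in D}c(x)=0]\le3\cdot2^{-l}$ for each $D$ that fits level $l$.*

PROOF. Write $W=W_l$. Generate a map as follows. Sample each short $x$ independently with probability $1/W_{l-2}$. Sample every other $x$ with $\ell(x)\le W$ with certainty. Give the sampled points independent uniform values, and all other points the value zero.

A set that fits either contains a point sampled with certainty or has more than $W_{l-1}=W_{l-2}^2$ elements. It contains no sampled point with probability at most $\exp(-W_{l-2})\le2^{-l}$. Otherwise its sum is uniform. So its sum vanishes with probability at most $2^{1-l}$.

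Draw $W^3$ such maps independently. Apply Hoeffding's inequality with deviation $W^{-1/4}=1/W_{l-2}\le2^{-l}$. Each required inequality fails with probability at most $\exp(-2W^{5/2})$. There are at most $2^W+2^{W^2}$ inequalities. Hence a suitable list exists and can be found by search. □

**THEOREM 7.2.** *Every tolerant task can be solved with probability 1, in every order without repetitions, by one machine using memory $O(\log n)$. For $BC^*$ identification of $U_Z$, memory $\Omega(\log n)$ is necessary.*

PROOF. The lower bound follows from Lemma 6.3, since the first $t$ pairs in the natural order have size at most $t\ell(t)$.

For the upper bound, put $t_0=0$ and $t_{k+1}=2^{t_k}$. Let *zone $k$* consist of the $x$ with $t_k<\ell(x)\le t_{k+1}$. It has at most $t_{k+2}$ elements.

The recorder *opens* level $l$ just before processing the first pair that brings $n$ to at least $W_{l-3}$. It then chooses a map $c_l$ from Lemma 7.1 and stores its index. It also stores $n$. For each zone $k$ with $t_k<n$, it keeps:

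- the number of pairs read from that zone;
- for each open level $l$, the sum of $f(x)c_l(x)$ over the arguments from that zone read since the level opened.

We first count the memory. An open level has $2^l\le8\log n$, and its index takes $3\cdot2^l$ bits. All indices together take at most $48\log n$ bits. The sums take $O((\log\log n)^2\log^*n)$ bits.

Let $K$ be largest with $t_K<n$. The counters for zones $K$ and $K-1$ take $O(\log n)$ bits. The other counters take $\sum_{k\le K-2}(t_{k+1}+1)=O(t_{K-1})$ bits, and $t_{K-1}<\log n$. The total is $O(\log n)$.

Let $l(k)$ be the least level with $W_{l(k)}\ge t_{k+2}$. Zone $k$ is *ready* when all its pairs have been read and level $l(k)$ is open. Every zone eventually becomes ready, and its sums up to level $l(k)$ then remain fixed.

For a ready zone $k$ and $i\le k$, record the graph of $\varphi_i$ on that zone if $\varphi_i$ halts there within $n$ steps, has values in {0,1}, and satisfies

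$$\sum_{x\in\text{zone }k}\varphi_i(x)c_l(x)=\text{the stored sum for }(k,l)\qquad(4\le l\le l(k)).$$

Call level $l$ *spoiled* if $c_l(x)\ne0$ for some $x$ processed before it opened. There are fewer than $W_{l-3}$ such arguments. They are all short and do not depend on the coins. Thus level $l$ is spoiled with probability at most

$$2W_{l-3}/W_{l-2}=2/W_{l-3}.$$

Almost surely, only finitely many levels are spoiled. Each affects only finitely many zones. For all sufficiently late zones, the stored sums are therefore the full sums for $f$, and a program for $f$ contributes the true values.

Finally, suppose $\varphi_i$ is {0,1}-valued on zone $k$ and differs from $f$ there on a nonempty set $D$. For large $k$ we have $t_k\ge W_k$, so $D$ fits a level $l$ with $k<l\le l(k)$. The full sums for $\varphi_i$ and $f$ agree at that level with probability at most $3\cdot2^{-k}$. Since $\sum_k3(k+1)2^{-k}$ converges, almost surely only finitely many false pairs are recorded. Corollary 4.3, whose proof does not depend on the order, completes the argument. □

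This recorder relies on each example being counted exactly once. That reliance cannot be removed.

**THEOREM 7.3.** *Let $Z$ be sparse. Suppose $M$ $BC^*$-identifies $U_Z$ with probability 1, using memory $g$, on all presentations in which each pair occurs once or twice. Then $g(n)=\Omega(n/\log n)$.*

PROOF. A script for a stretch of a function is now a finitely supported rational distribution on lists that contain each pair of that stretch once or twice, and no other pair. Such scripts can be effectively enumerated. The proof of Lemma 5.1 applies to them, since almost sure success on each fixed presentation implies almost sure success on an independently chosen random presentation.

Suppose $\liminf g(n)\log n/n=0$. We show that $M$ is forgetful. Fix $\eta>0$ and an $e$-admissible script $P$ for a word of length $m$.

For large $n$, put $N=\lfloor n/(4\log n)\rfloor$ and $F=[m,N)\setminus Z$. Then $|F|\ge N/2$, and every list under consideration has size at most $2N\ell(N)\le n$. Choose $n$ so that

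$$\delta=\sqrt{2(2g(n)+3)/|F|}<\eta/2 .$$

Let $v$ be an admissible assignment of values on $[m,N)$. Choose independent fair bits $A_x$ for $x\in F$. After $P$, present in increasing order the pairs $(x,v(x))$ with $A_x=1$. Call this the *first round*, and let $Y_v$ be its trace.

The trace has entropy at most $2g(n)+3$. Independence of the bits gives

$$\sum_{x\in F}I(A_x;Y_v)\le2g(n)+3 .$$

Let $\Delta(v,x)$ be the distance between the distributions of $Y_v$ given $A_x=0$ and given $A_x=1$. By the Pinsker and Cauchy–Schwarz inequalities, its average over $x\in F$ is at most $\delta$.

Write $v^x$ for $v$ with the value at $x$ reversed. For $x\in F$, this operation permutes the admissible assignments. Averaging over both $v$ and $x$, we find a choice with

$$\Delta(v,x)+\Delta(v^x,x)\le2\delta<\eta .$$

Given $A_x=0$, the variables $Y_v$ and $Y_{v^x}$ have the same distribution. By the triangle inequality, their distributions given $A_x=1$ have distance less than $\eta$.

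Define scripts for $v$ and $v^x$ as follows. Perform the first round conditioned on $A_x=1$. Then present, in increasing order, all pairs on $[m,N)$ except the one at $x$. Each pair appears once or twice.

The second rounds are identical, so they cannot increase the distance between the traces. Hence $M$ is forgetful, contrary to Lemma 5.1. □

## 8. Conclusions

For tolerant tasks on {0,1}-valued functions, the linear upper bound of FKS is essentially optimal for deterministic machines. With a coin, it can be replaced by $2\log n$ for success probability 1 and by $\log n$ for any smaller positive probability. Both replacements are optimal up to an arbitrarily slowly growing recursive term. Since each datum is one bit, these results also hold in the alternative model proposed by FKS, where short-term memory is erased after every bit.

For probability 1, rearranging the examples changes the worst-case requirement by at most a constant factor. Permitting a second copy of each example raises it from logarithmic to nearly linear.

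Several questions remain. We have not determined whether the additive terms $r(n)$ are necessary, or whether Theorem 6.5 holds for machines that never stall. With repetitions, a gap remains between $n/\log n$ and $n$. Exact constants for functions with unbounded values are also not settled here.
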